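\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tM}{\widetilde M}
\newcommand{\KL}[2]{D\!\left(#1\,\middle\|\,#2\right)}

\title{\textbf{Information--Estimation Identities for Poisson-Sampled Channels via the Chain Rule in Two Orders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the information--estimation theorem of Gorle and Weissman for a finite-state process observed through a discrete memoryless channel at independent Poisson times. The estimator may use an incorrect process law and an incorrect channel. As in the original theorem, we assume that the path relative entropy and the time-integrated channel divergence are finite. Mutual information plus output relative entropy then equals the sampling rate times the causal prediction loss, and also equals the integral of the noncausal loss over lower rates.

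\noindent The proof fixes the number of samples and applies the chain rule twice: in the order in which the sampling times were drawn, and in chronological order. This shows that the fixed-sample causal losses are the running averages of the noncausal ones. Poisson averaging gives the theorem. No point-process likelihood, compensation formula, or limiting argument is needed. The static identities for a single hidden input are included.
\end{abstract}

\section{Introduction}

A hidden process is sampled at random times, and each sample passes through the same noisy channel. An estimator of the current output distribution may use either i) the samples taken so far, or ii) all samples, including later ones. How do the two losses compare, and how are they related to the information collected?

Gorle and Weissman \cite{GW} answer both questions for Poisson sampling at rate $\gamma$ on $[0,T]$. Let $\cC(\gamma)$ and $\cS(\gamma)$ be the time-integrated expected KL losses of the causal and noncausal estimators, built from a possibly incorrect model. Let $\cJ_T(\gamma)$ be the mutual information plus the relative entropy between the true and assumed observation laws. Under the two finiteness conditions \eqref{eq:assumptions} below, their general identity \cite[Theorem~10.2]{GW} is
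\begin{equation}\label{eq:intro}
\cJ_T(\gamma)=\gamma\,\cC(\gamma)=\int_0^\gamma\cS(\alpha)\,d\alpha .
\end{equation}
For a constant path and a correct model, it gives their static formula: the derivative of mutual information is the KL risk of predicting one more output.

We explain \eqref{eq:intro} by an identity for a fixed number of samples. Draw $n$ independent uniform times. The chain rule writes the information in the $n$ samples as a sum of $n$ prediction losses, in whichever order the samples are revealed. In the order of drawing, the terms are noncausal losses $s_0,\ldots,s_{n-1}$. In chronological order, the terms are causal losses, and symmetry gives them a common mean $c_{n-1}$. Hence
\[
s_0+\cdots+s_{n-1}=n\,c_{n-1},
\]
and \eqref{eq:intro} is the Poisson average of this equation.

\subsection{Main results and scope}

Theorem~\ref{thm:main} contains every assertion of \cite[Theorem~10.2]{GW}, under the same hypotheses. This includes simultaneous process-law and channel mismatch, zero channel entries, regularity in $\gamma$, and the values at $\gamma=0$. The matched and common-channel theorems \cite[Theorems~9.1 and~10.1]{GW} are special cases. The proof uses only Lemma~\ref{lem:poisson} and the fixed-sample identity of Proposition~\ref{prop:fixed}, each proved here in a few lines.

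Theorem~\ref{thm:static} gives the static identities \cite[Theorems~3.1, 4.1 and~4.3]{GW} in one argument, under the weaker support condition of \cite[Remark~4.5]{GW}. The original static proofs are already short, so the gain there is modest. The main simplification is in continuous time. We do not revisit the separate results of \cite{GW} on curvature, large budgets, and capacity.

\subsection{Relation to prior work}

The closest work is \cite{GW}. We keep three ingredients from its Appendix~B: the representation of the clock by uniform times, the identification of fixed-sample increments with noncausal losses, and a linear growth bound from data processing. For the causal identity, that proof factors the density of the marked point process, bounds the positive and negative parts of the log scores, and applies the compensation formula. We replace this part by a second use of the chain rule.

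Relations of the form \eqref{eq:intro} originate in the Gaussian channel \cite{Duncan,GSV05,W10}. The Poisson-channel versions are due to Guo, Shamai and Verd\'u \cite{GSV08} and, with mismatch, to Atar and Weissman \cite{AW}. The latter paper also describes a more elementary route to its results. Its mismatch theorems assume intensities bounded between positive constants, which excludes zero channel entries. Causal identities for more general channels are obtained in \cite{JVW17} from the Doob--Meyer decomposition. Viewing the causal and noncausal formulas as two decompositions of a single information density goes back at least to \cite{VW}; see \cite{JVW13} for the Poisson channel.

Averaging marginal contributions over orderings is a classical device. It underlies the Shapley value \cite{Shapley} and the area property of EXIT functions \cite{AKB}. The two equalities in Lemma~\ref{lem:poisson} are elementary cases of the Margulis--Russo and Mecke formulas for Poisson processes \cite{Last,LP}. Our contribution is to isolate Proposition~\ref{prop:fixed}, which we have not seen stated, and to derive the full theorem from it.

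Section~\ref{sec:static} treats the static model. Sections~\ref{sec:model} and~\ref{sec:identities} give the continuous-time model and the main proof. Section~\ref{sec:example} works out an example, and Section~\ref{sec:discussion} compares the two proofs.

\section{Static model and first-order identity}\label{sec:static}

Fix finite alphabets $\X,\Z$, a true channel $M$, and a nominal channel $\tM$. We write $\E_{P,M}$ and $\E_{Q,\tM}$ for expectation under the true and nominal models. Logarithms are natural, and derivatives at zero are one-sided. We use two standard identities \cite{PW}, valid in $[0,\infty]$ on standard Borel spaces:
\begin{align}
\KL{P_{UV}}{Q_{UV}}&=\KL{P_U}{Q_U}+\E_P\KL{P_{V|U}}{Q_{V|U}},\label{eq:chain}\\
\E_P\KL{P_{V|U}}{Q_V}&=I_P(U;V)+\KL{P_V}{Q_V}.\label{eq:golden}
\end{align}

Throughout, $N_\lambda$ is a Poisson variable of mean $\lambda$, independent of all other variables. The next lemma performs all the Poisson averaging in the paper.

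\begin{lemma}[Poisson summation]\label{lem:poisson}
Suppose that $j_n,s_n,c_n\in[0,\infty]$ satisfy $j_0=0$ and
$j_n=s_0+\cdots+s_{n-1}=n\,c_{n-1}$ for $n\ge1$. Then, for $\lambda>0$,
\begin{equation}\label{eq:poisson}
\E\,j_{N_\lambda}=\int_0^\lambda\E\,s_{N_u}\,du=\lambda\,\E\,c_{N_\lambda}.
\end{equation}
If $\E\,j_{N_\lambda}$ is finite for every $\lambda$, then $\E\,j_{N_\lambda}$, $\E\,s_{N_\lambda}$ and $\E\,c_{N_\lambda}$ are finite and infinitely differentiable on $[0,\infty)$.
\end{lemma}

\begin{proof}
Put $\pi_n(\lambda)=e^{-\lambda}\lambda^n/n!$. The tail $\Pr(N_\lambda>k)=1-\sum_{n\le k}\pi_n(\lambda)$ vanishes at zero and has derivative $\pi_k(\lambda)$. Also $n\pi_n(\lambda)=\lambda\pi_{n-1}(\lambda)$. All terms being nonnegative,
\[
\E\,j_{N_\lambda}=\sum_{k\ge0}s_k\Pr(N_\lambda>k)=\int_0^\lambda\sum_{k\ge0}s_k\pi_k(u)\,du,
\qquad
\E\,j_{N_\lambda}=\lambda\sum_{n\ge1}c_{n-1}\pi_{n-1}(\lambda).
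\]
Under the finiteness hypothesis, the power series $\sum_nj_n\lambda^n/n!$ converges everywhere, and so does its derivative $\sum_nj_{n+1}\lambda^n/n!$. Since $s_n,c_n\le j_{n+1}$, each of the three means is $e^{-\lambda}$ times an everywhere convergent power series.
\end{proof}

In the static model, an input $X\sim P$ is drawn once. Given $X$, the outputs $Z_1,Z_2,\ldots$ are i.i.d.\ with law $W_X=M(\cdot|X)$, and we observe $Y_\gamma=(N_\gamma,Z^{N_\gamma})$. The nominal model replaces $P$ by $Q$ and $W_X$ by $\tW_X=\tM(\cdot|X)$. Define
\[
\cJ(\gamma)=I_{P,M}(X;Y_\gamma)+\KL{P_{Y_\gamma}}{Q_{Y_\gamma}},
\qquad
\cR(\gamma)=\E_{P,M}\KL{W_X}{\E_{Q,\tM}[\tW_X|Y_\gamma]}.
\]

\begin{theorem}[Static identity]\label{thm:static}
Suppose that for each $x$ with $P(x)>0$ there is an $x'$ with $Q(x')>0$ and $W_x\ll\tW_{x'}$. Then $\cJ$ and $\cR$ are finite and infinitely differentiable on $[0,\infty)$, and
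\begin{equation}\label{eq:static}
\boxed{\cJ(\gamma)=\int_0^\gamma\cR(\alpha)\,d\alpha,\qquad \cJ'(\gamma)=\cR(\gamma).}
\end{equation}
If $(Q,\tM)=(P,M)$, the hypothesis is automatic and
$\frac{d}{d\gamma}I(X;Y_\gamma)=\cR(\gamma)=I(X;Z'|Y_\gamma)$, where $Z'$ is one further output.
\end{theorem}

\begin{proof}
Let $j_n=\E_P\KL{W_X^{\otimes n}}{Q_{Z^n}}$ and $s_k=\E_{P,M}\KL{W_X}{Q_{Z_{k+1}|Z^k}}$. By \eqref{eq:chain}, $j_n=s_0+\cdots+s_{n-1}$. Conditioning on the count and using \eqref{eq:golden} gives $\cJ(\gamma)=\E\,j_{N_\gamma}$ and $\cR(\gamma)=\E\,s_{N_\gamma}$. The inequality $Q_{Z^n}\ge Q(x')\tW_{x'}^{\otimes n}$ shows that $j_n$ is finite and $O(n)$. Now apply Lemma~\ref{lem:poisson}, with $c_{n-1}=j_n/n$. In the matched case, $s_k=I(X;Z_{k+1}|Z^k)$, whose Poisson average is $I(X;Z'|Y_\gamma)$.
\end{proof}

Here $c_{n-1}=j_n/n$ was only a definition. In continuous time it turns out to be the causal loss.

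\section{Continuous-time sampling model}\label{sec:model}

Fix $T>0$. The input is now an $\X$-valued path $X=(X_t)_{0\le t\le T}$, right-continuous with left limits, with true law $P$ and nominal law $Q$. Set $X_{0-}=X_0$, $W_t=M(\cdot|X_t)$ and $\tW_t=\tM(\cdot|X_t)$.

In both models, the set $\Pi_\gamma\subset[0,T]$ of sampling times is a Poisson process of rate $\gamma$, independent of $X$. Given the path and the times, each $t\in\Pi_\gamma$ receives an independent mark $Z_t$. Its law is $W_t$ in the true model and $\tW_t$ in the nominal model. Let $Y_\gamma$ be the record of times and marks, and let $Y_\gamma^{t-}$ be its restriction to $[0,t)$. Define
\begin{align}
\cJ_T(\gamma)&=I_{P,M}(X;Y_\gamma)+\KL{P_{Y_\gamma}}{Q_{Y_\gamma}},\label{eq:J}\\
\cC(\gamma)&=\int_0^T\E_{P,M}\KL{W_t}{\E_{Q,\tM}[\tW_{t-}|Y_\gamma^{t-}]}dt,\label{eq:C}\\
\cS(\gamma)&=\int_0^T\E_{P,M}\KL{W_t}{\E_{Q,\tM}[\tW_t|Y_\gamma]}dt.\label{eq:S}
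\end{align}
The hypotheses of \cite[Theorem~10.2]{GW} are
\begin{equation}\label{eq:assumptions}
D_0=\KL{P}{Q}<\infty,
\qquad
K_T=\int_0^T\E_P\KL{W_t}{\tW_t}dt<\infty .
\end{equation}

\section{Causal and noncausal identities}\label{sec:identities}

\subsection{A fixed number of samples}

Suppose first that the path is sampled at a deterministic finite set $A\subset[0,T]$. The marks $Z_A$ take values in the finite set $\Z^A$. Their true law given the path is $W_A=\bigotimes_{t\in A}W_t$, and their nominal marginal law is $q_A=\E_Q\bigotimes_{t\in A}\tW_t$. For $t\notin A$, the nominal prediction of a mark at time $t$ is
\[
q_t(z|z_A)=\frac{q_{A\cup\{t\}}(z_A,z)}{q_A(z_A)}=\E_{Q,\tM}[\tW_t(z)|Z_A=z_A].
\]
We take it to be uniform when the denominator vanishes. Define
\[
f(A)=\E_P\KL{W_A}{q_A},
\qquad
r(t,A)=\E_{P,M}\KL{W_t}{q_t(\cdot|Z_A)}.
\]
Both take values in $[0,\infty]$. They are measurable in the times because $(t,X)\mapsto X_t$ is jointly measurable. Applying \eqref{eq:chain} on $\Z^A\times\Z$ for each path, and averaging over the path, gives
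\begin{equation}\label{eq:add}
f(\varnothing)=0,\qquad f(A\cup\{t\})=f(A)+r(t,A).
\end{equation}

Now let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $[0,T]$, and put $A_n=\{U_1,\ldots,U_n\}$. Set
\[
j_n=\E f(A_n),\qquad
s_n=\E\,r(U_{n+1},A_n),\qquad
c_n=\E\,r\bigl(U_{n+1},A_n\cap[0,U_{n+1})\bigr).
\]
Thus $s_n$ is the loss at a uniform time when all $n$ samples are available, and $c_n$ is the loss when only the earlier ones are available.

\begin{proposition}[Chain rule in two orders]\label{prop:fixed}
For all $P,Q,M,\tM$ and $n\ge1$, the following holds in $[0,\infty]$:
\begin{equation}\label{eq:fixed}
\boxed{j_n=s_0+\cdots+s_{n-1}=n\,c_{n-1}.}
\end{equation}
\end{proposition}

\begin{proof}
The times are almost surely distinct. Build $A_n$ one point at a time using \eqref{eq:add}, first in the order of the indices and then from left to right:
\[
f(A_n)=\sum_{k=0}^{n-1}r(U_{k+1},A_k)=\sum_{i=1}^{n}r\bigl(U_i,A_n\cap[0,U_i)\bigr).
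\]
The terms of the first sum have means $s_0,\ldots,s_{n-1}$. Interchanging $U_i$ and $U_n$ preserves both $A_n$ and the joint law of the times. Every term of the second sum therefore has the same mean as the term $i=n$, namely $c_{n-1}$.
\end{proof}

\subsection{A Poisson number of samples}

\begin{theorem}[Fully mismatched identities]\label{thm:main}
Under \eqref{eq:assumptions}, the functions $\cJ_T,\cC,\cS$ are finite and infinitely differentiable on $[0,\infty)$. For $\gamma\ge0$,
\begin{equation}\label{eq:main}
\boxed{\cJ_T(\gamma)=\gamma\,\cC(\gamma)=\int_0^\gamma\cS(\alpha)\,d\alpha,
\qquad \cJ_T'(\gamma)=\cS(\gamma).}
\end{equation}
In particular, $\cC(\gamma)=\gamma^{-1}\int_0^\gamma\cS(\alpha)\,d\alpha$ for $\gamma>0$. At zero rate,
\begin{equation}\label{eq:zero}
\cC(0)=\cS(0)=\int_0^T\E_P\KL{W_t}{\E_Q\tW_t}dt<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Realize the clock as $\Pi_\gamma=A_N$ with $N=N_{\gamma T}$. We show that $\cJ_T,\cC,\cS$ are Poisson averages of the three sequences in \eqref{eq:fixed}.

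By \eqref{eq:golden}, $\cJ_T(\gamma)=\E_P\KL{P_{Y_\gamma|X}}{Q_{Y_\gamma}}$. Split the record into times and marks, and apply \eqref{eq:chain}. The times contribute zero, since their law is the same for every path and in both models. Hence
\begin{equation}\label{eq:Javg}
\cJ_T(\gamma)=\E f(\Pi_\gamma)=\E\,j_N .
\end{equation}
To see that this is finite, use \eqref{eq:golden} and then data processing from $(X,Z_A)$ to $Z_A$:
\[
f(A)=I_{P,M}(X;Z_A)+\KL{P_{Z_A}}{q_A}
\le|A|\log|\Z|+D_0+\sum_{t\in A}\E_P\KL{W_t}{\tW_t}.
\]
Thus $j_n\le D_0+n(\log|\Z|+K_T/T)$, and $\cJ_T(\gamma)<\infty$ for every $\gamma$. In particular $P_{Y_\gamma}\ll Q_{Y_\gamma}$, so the risks do not depend on the versions of the nominal conditional means.

Because the clock is independent of the path, observed times can be treated as deterministic when forming a posterior. The predictor in \eqref{eq:S} is therefore $q_t(\cdot|Z_A)$ with $A=\Pi_\gamma$. Each path has countably many jumps, so Fubini's theorem gives $Q(X_{t-}=X_t)=1$ for almost every $t$. For such $t$, the predictor in \eqref{eq:C} is $q_t(\cdot|Z_A)$ with $A=\Pi_\gamma\cap[0,t)$. Conditioning on $N$ now gives
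\begin{equation}\label{eq:CSavg}
\cS(\gamma)=\int_0^T\E\,r(t,\Pi_\gamma)\,dt=T\,\E\,s_N,
\qquad
\cC(\gamma)=\int_0^T\E\,r\bigl(t,\Pi_\gamma\cap[0,t)\bigr)\,dt=T\,\E\,c_N .
\end{equation}

By Proposition~\ref{prop:fixed}, Lemma~\ref{lem:poisson} applies. Taking $\lambda=\gamma T$ and $u=\alpha T$, and substituting \eqref{eq:Javg}--\eqref{eq:CSavg}, gives the regularity assertion and \eqref{eq:main}. At $\gamma=0$ the record is empty, so $\cJ_T(0)=0$ and both risks equal $Ts_0=Tc_0$, which is \eqref{eq:zero}.
\end{proof}

The matched model $(Q,\tM)=(P,M)$ always satisfies \eqref{eq:assumptions}. Denote its risks by $\cC_{P,P}$ and $\cS_{P,P}$. Subtracting its identity from \eqref{eq:main} gives, under \eqref{eq:assumptions}, the cost of mismatch:
\[
\KL{P_{Y_\gamma}}{Q_{Y_\gamma}}
=\gamma\bigl[\cC(\gamma)-\cC_{P,P}(\gamma)\bigr]
=\int_0^\gamma\bigl[\cS(\alpha)-\cS_{P,P}(\alpha)\bigr]\,d\alpha .
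\]

\begin{remark}[Weaker hypotheses]
The conditions \eqref{eq:assumptions} were used only to show that $\cJ_T(\gamma)<\infty$ for every $\gamma$. The theorem holds whenever this is so. For example, if every entry of $\tM$ is at least $m>0$, then $q_A\ge m^{|A|}$ and $j_n\le n\log(1/m)$. The conclusions then hold for all path laws $P$ and $Q$, even mutually singular ones.
\end{remark}

\section{Example: a single change point}\label{sec:example}

Let $T=1$ and $X_t=\mathbf 1\{t\ge\Theta\}$, with $\Theta$ uniform on $[0,1]$. Take a noiseless binary channel and a matched estimator. The $n$ sampling times divide $[0,1]$ into gaps of lengths $\Delta_0,\ldots,\Delta_n$, with $\E\Delta_i^2=2/((n+1)(n+2))$.

The marks reveal which gap contains $\Theta$. It is gap $i$ with probability $\Delta_i$, and $\Theta$ is then uniform in that gap. The smoother has zero loss outside the gap. Inside, its integrated loss is $\Delta_i\int_0^1h(u)\,du=\Delta_i/2$, where $h$ is the binary entropy function. Therefore
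\[
s_n=\frac12\sum_{i=0}^n\E\Delta_i^2=\frac1{n+2},
\qquad
c_n=\frac1{n+1}\sum_{k=0}^n\frac1{k+2}\sim\frac{\log n}{n}.
\]
The formula for $c_n$ comes from Proposition~\ref{prop:fixed}, with no filtering calculation. It shows that causality costs a logarithmic factor in this model.

\section{Discussion \& Conclusion}\label{sec:discussion}

The table lists the steps of \cite[Appendix~B]{GW} that the present proof removes, and what takes their place.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.47\textwidth}>{\raggedright\arraybackslash}p{0.43\textwidth}}
\toprule
\textbf{Step in the original proof} & \textbf{Replacement}\\
\midrule
Integrability of the record's log likelihood ratio & Nonnegative divergences on a finite set, \eqref{eq:add}\\
Chronological factorization of the point-process density, with predictable versions & The same equation \eqref{eq:add}, read from left to right\\
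Compensation formula, with separate control of positive and negative scores & Interchanging $U_i$ and $U_n$\\
Separate continuity argument at zero rate & The power series of Lemma~\ref{lem:poisson}\\
\bottomrule
\end{tabular}
\end{center}

The relation between filtering and smoothing thus holds before the number of samples is randomized. It expresses the fact that the quantity $f(A)$ does not depend on the order in which the samples are revealed. Poissonization turns the resulting running average over sample sizes into an average over sampling rates.

\end{document}
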